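# When Is a Posterior Distribution a Frequentist Model Average?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Frequentist model averaging combines estimates from the $2^q$ models lying between a narrow and a full one, while a Bayesian shrinks the $q$ extra parameters through a prior. We ask when the second activity is a case of the first, in the normal limit experiment of Hjort and Claeskens with arbitrary correlations. Suppose the prior is a mixture of uniform distributions on coordinate boxes centred at the narrow model, as all independent symmetric unimodal priors are. The posterior distribution of a focus parameter is then a mixture of uniform distributions, each centred at a convex model average estimate. The posterior mean is such an estimate itself, with explicit weights common to all foci. This class of priors is exact: no other prior keeps the posterior mean among the convex model averages, for all data and correlations, once $q$ independent uniform parameters are adjoined. We obtain credible intervals valid for the whole class, a complete class theorem for risks averaged over boxes, and a polytope form of the Brascamp–Lieb covariance inequality for independent log-concave priors.

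**KEY WORDS:** *compromise estimators, complete class, extreme bounds, Gaussian correlation inequality, robust Bayesian analysis, unimodal priors*

## 1. Introduction and summary

Hjort and Claeskens (2003a), henceforth HC, study estimators $\sum_S c(S\mid D_n)\hat\mu_S$. Here $\hat\mu_S$ is the maximum likelihood estimator of a focus parameter in the model that includes the subset $S$ of $q$ optional parameters. They call these compromise estimators. For Bayesian model averaging they introduce a second and wider class, in which each submodel estimator is shrunk before it is averaged; see their Sections 8–9 and Hjort and Claeskens (2003b, Section 4). This article determines how much of Bayesian inference the first class already contains.

**1.1. Shrinking versus averaging.** With weights of arbitrary sign the question is empty, since almost any number is an affine combination of the $\hat\mu_S$. We therefore require non-negative weights. For $q=1$ the question is whether the Bayes estimate falls between the narrow and the full estimate, and a symmetric unimodal prior ensures that it does.

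For correlated parameters matters are less clear. Shrinking one parameter moves the others, possibly away from zero or across it. Consider the plainest description of moderate misspecification, that each departure $\delta_j$ is uniform on some $[-r_j,r_j]$. The posterior is then a correlated normal distribution truncated to a box, and nothing in its form refers to submodels. We shall see that its mean, and the median of every linear focus, are nevertheless convex averages of the submodel estimates.

**1.2. An illustration: low birth weights.** Table 1.1 of HC lists estimates from eight logistic regressions. For the probability of low birth weight for the average white mother they range from 0.230 to 0.298. Such a table invites the following questions.

- (i) Could a Bayesian with independent symmetric unimodal priors for the three optional coefficients report a mean, median or mode outside this range?
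- (ii) Is there one interval that all these Bayesians would accept as at least 90% credible?
- (iii) Which priors give averages of the table entries, whatever the design?
- (iv) Does a frequentist lose anything by never leaving the range?

To the first order of large-sample approximation, the answer to (i) is no. For (ii), one may extend the range on each side by 1.645 full-model standard errors, which gives $(0.16,0.37)$. Question (iii) is treated in Section 5. The answer to (iv) is no, provided risk is averaged over boxes centred at the narrow model.

**1.3. Related work.** The closest earlier result is due to Leamer and Chamberlain (1976). They show that under independent zero-mean *normal* priors the posterior mean in linear regression is a weighted average of the $2^q$ restricted least squares estimates. Conditioning on scales extends this to normal scale mixtures, but these include no non-degenerate bounded prior. For dependent normal priors the polytope is replaced by an ellipsoid; see Chamberlain and Leamer (1976) and Leamer (1982). For a single parameter, shrinkage under non-normal priors is studied by Andrews, Arnold and Krutchkoff (1972) and Chambers and Healy (2012).

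Unimodal classes of priors are standard in robust Bayesian analysis (Sivaganesan and Berger, 1989; Liseo, Petrella and Salinetti, 1993). There the range of a posterior quantity is found by optimising over uniform priors. For our class, and for the posterior mean and median, that optimisation turns out to have a closed-form solution.

Our main tool is adapted from Royen's (2014) proof of the Gaussian correlation inequality; see also Latała and Matlak (2017). Royen passes from one to three copies of a normal vector and identifies the result by Laplace transforms. The measures $M_S$ of Section 3 are non-central versions of the boundary integrals in that proof. We do not know of earlier statements, for general correlations and priors beyond normal scale mixtures, of the results below.

**1.4. The present article.** Section 2 fixes the framework. Section 3 treats the posterior mean, and Section 4 the full posterior distribution of a focus parameter. Section 5 gives the converse. Section 6 concerns posterior covariances, and Section 7 frequentist risk. In Section 8 the results are carried over to linear regression and to regular models with concave log-likelihood. Section 9 contains concluding remarks, and the proofs are in Section 10.

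## 2. The framework

**2.1. The limit experiment.** In HC the data have density $f(y,\theta_0,\gamma_0+\delta/\sqrt n)$, with $\gamma_0$ known, and the focus is $\mu=\mu(\theta,\gamma)$. Let $J$ be the information matrix at the narrow model, with blocks $J_{00},J_{01},J_{10},J_{11}$, and put

$$K=(J_{11}-J_{10}J_{00}^{-1}J_{01})^{-1},\qquad \omega=J_{10}J_{00}^{-1}\tfrac{\partial\mu}{\partial\theta}-\tfrac{\partial\mu}{\partial\gamma},\qquad \tau_0^2=(\tfrac{\partial\mu}{\partial\theta})^\top J_{00}^{-1}\tfrac{\partial\mu}{\partial\theta}.$$

The statistic $D_n=\sqrt n(\hat\gamma_{\rm full}-\gamma_0)$ tends in distribution to $D\sim N_q(\delta,K)$. Jointly with it, $\sqrt n(\hat\mu_{\rm narr}-\mu)$ tends to

$$X=\omega^\top\delta+\tau_0N,\tag{2.1}$$

where $N$ is an independent standard normal. Inference about $\mu$ thus becomes inference about $X$ from $D$. In Sections 3–7, $K$ is any positive definite matrix, $\omega$ any vector and $\tau_0\ge0$.

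Write $A=K^{-1}$, and let $A_S$ be its principal submatrix on $S\subset\{1,\dots,q\}$, with determinant $|A_\emptyset|=1$. Let $V_S$ be the $q\times q$ matrix having $A_S^{-1}$ in the rows and columns of $S$ and zeros elsewhere. Model $S$ gives

$$\hat\delta_S=V_SAD,\qquad \hat\psi_S=\omega^\top\hat\delta_S,\qquad \tau_S^2=\tau_0^2+\omega^\top V_S\omega .$$

We write $\tau=\tau_{\rm full}$, assumed positive, and note that $\tau_S\le\tau$. By Theorem 4.1 of HC, a compromise estimator has limiting error $X-\sum_Sc(S\mid D)\hat\psi_S$. We call it *convex* when its weights are non-negative. Finally, put

$$\mathcal P(D)=\operatorname{conv}\{\hat\delta_S\},\qquad \psi_-=\min_S\hat\psi_S,\qquad \psi_+=\max_S\hat\psi_S .$$

**2.2. Box mixtures.** For $r\in[0,\infty)^q$, let $\Pi_r$ be the uniform distribution on $\prod_j[-r_j,r_j]$, where $r_j=0$ means $\delta_j=0$. A *box mixture* is a prior

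$$\Pi=\int\Pi_r\,\nu(\mathrm dr),$$

with $\nu$ an arbitrary probability distribution. This is the sign-symmetric form of block unimodality.

By Khinchin's theorem, the box mixtures on the line are the distributions that are symmetric and unimodal about zero, an atom at zero being allowed (Dharmadhikari and Joag-Dev, 1988). The class hence contains all products of such distributions, and all mixtures of these products. In particular it contains Bayesian model averaging with arbitrary model probabilities and independent symmetric unimodal priors inside each model.

With $k(x)=\exp(-\frac12x^\top Ax)$, the posterior is $k(\delta-D)\Pi(\mathrm d\delta)/m(D)$, where $m(D)=\int k(\delta-D)\,\Pi(\mathrm d\delta)$. It has moments of all orders, for every prior $\Pi$.

## 3. Posterior means as compromise estimators

**3.1. The weights.** The weights come from replacing each scalar parameter by a point of $\mathbb R^3$. Draw $R\sim\nu$ and, independently, independent vectors $\xi_1,\dots,\xi_q$. Here $\xi_j$ is uniform *in the unit ball* of $\mathbb R^3$ if $j\in S$, and uniform *on the unit sphere* if $j\notin S$. Write $R_j\xi_j=(x_j,y_j,z_j)$, and collect these coordinates in vectors $x,y,z\in\mathbb R^q$. Define a non-negative measure $M_S$ by

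$$\int h\,\mathrm dM_S=|A_S|\,\mathrm E\Big[\Big(\prod_{j\in S}\frac{R_j^2}{3}\Big)\,k(x-D)\,k(y)\,k(z)\,h(x,y,z)\Big],\tag{3.1}$$

and let

$$c(S\mid D)=m(D)^{-1}\int \mathrm dM_S .\tag{3.2}$$

**THEOREM 3.1.** *Let $\Pi$ be a box mixture. The weights (3.2) are non-negative, continuous in $D$ and sum to one, and*

$$\mathrm E(\delta\mid D)=\sum_Sc(S\mid D)\,\hat\delta_S .\tag{3.3}$$

*At $D=0$ we also have $\operatorname{Var}(\delta\mid D)=\sum_Sc(S\mid0)V_S$. For fixed $K$ and $D$, the closure of the set of posterior means, as $\Pi$ ranges over box mixtures, is exactly $\mathcal P(D)$.*

The weights do not involve $\omega$, so one scheme serves all foci. They are not the posterior model probabilities. A prior with a density gives probability zero to every proper submodel, and (3.3) still holds.

**3.2. Two comments.** For $q=1$, $K=1$ and the uniform prior on $[-r,r]$, formula (3.2) gives the full model the weight

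$$\Pr\{\chi^2_3(D^2)\le r^2\}\big/\Pr\{\chi^2_1(D^2)\le r^2\},$$

in terms of non-central chi-squared variables. This is a familiar expression for the shrinkage factor of a truncated normal mean.

**REMARK 3.1.** All the $\hat\delta_S$ lie on the ellipsoid $b^\top A(D-b)=0$, so each is an extreme point of $\mathcal P(D)$. When they are distinct, no model can be dropped from the list without (3.3) failing for some prior. ■

## 4. The posterior distribution of a focus parameter

An identity for means says little about quantiles, modes or tails. We now show that the submodels control these as well.

**4.1. Scores and reflections.** If $\tau_0>0$, then $X$ has a smooth positive posterior density $p$. Under model $S$ with a flat prior it would be the $N(\hat\psi_S,\tau_S^2)$ density, whose score at $t$ is $(\hat\psi_S-t)/\tau_S^2$.

**THEOREM 4.1.** *Let $\Pi$ be a box mixture and $\tau_0>0$, and fix $D$. For every $t$ there are weights $a_S(t)\ge0$, summing to one, such that*

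$$\frac{p'(t)}{p(t)}=\sum_Sa_S(t)\,\frac{\hat\psi_S-t}{\tau_S^2}.\tag{4.1}$$

*For every $t$ and $s>0$ there are numbers $b_S(t,s)\ge0$, not all zero, such that*

$$p(t+s)-p(t-s)=\sum_Sb_S(t,s)\,(\hat\psi_S-t).\tag{4.2}$$

Formulae for $a_S$ and $b_S$ are given in (10.3). By (4.1), every local maximum of $p$ lies in $[\psi_-,\psi_+]$.

**4.2. Consequences for inference.** The next result also covers $\tau_0=0$, where the posterior may have atoms.

**THEOREM 4.2.** *Let $\Pi$ be a box mixture and $\tau_0\ge0$. Given $D$, the following hold.*

*(a) $X$ is distributed as $C+W\varepsilon$, where $\psi_-\le C\le\psi_+$, $W\ge0$, and $\varepsilon$ is uniform on $[-1,1]$ and independent of $(C,W)$.*

*(b) For every non-decreasing $\rho\ge0$, the posterior loss $\mathrm E\{\rho(|X-t|)\mid D\}$ is non-increasing for $t\le\psi_-$ and non-decreasing for $t\ge\psi_+$.*

*(c) For $u\ge0$, each of $\Pr\{X>\psi_++u\tau\mid D\}$ and $\Pr\{X<\psi_--u\tau\mid D\}$ is at most $1-\Phi(u)$.*

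Part (a) says that the posterior consists of symmetric unimodal errors around convex model average estimates. By (b), if a Bayes estimate exists under such a loss, one can be found in $[\psi_-,\psi_+]$. Taking $u=0$ in (c) shows that this interval contains a posterior median. It cannot be shortened, since normal priors already give medians approaching each $\hat\psi_S$.

Part (c) shows that

$$[\psi_--u\tau,\ \psi_++u\tau]\tag{4.3}$$

has posterior probability at least $2\Phi(u)-1$ under every box mixture. It contains the full-model interval, so it also has at least this frequentist coverage at every $\delta$.

## 5. Which priors give model averages?

Say that a prior has the *averaging property* if $\mathrm E(\delta\mid D)\in\mathcal P(D)$ for every positive definite $K$ and every $D$.

**THEOREM 5.1.** *Let $\Pi$ be a probability distribution on $\mathbb R^q$.*

*(a) If $\Pi$ has independent components, it has the averaging property if and only if every component is symmetric and unimodal about zero.*

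*(b) In general, $\Pi$ is a box mixture if and only if its product with the uniform distribution on $[-1,1]^q$ has the averaging property in dimension $2q$.*

Thus the box mixtures form the largest class of priors for which Bayes estimators remain convex compromise estimators when further parameters, with independent uniform priors, are added to the problem. Symmetry and log-concavity do not suffice.

**PROPOSITION 5.2.** *The uniform distribution on the disc $\{\delta\in\mathbb R^2:\|\delta\|\le2\}$ does not have the averaging property.*

## 6. Posterior covariances

For a log-concave prior, the inequality of Brascamp and Lieb (1976) gives $0\le\operatorname{Var}(\delta\mid D)\le K$ in the matrix order. This set is the convex hull of the matrices analogous to $V_S$ for *all* linear subspaces of $\mathbb R^q$. With independent components, the $2^q$ coordinate subspaces are enough. No symmetry or centring is needed.

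**THEOREM 6.1.** *Let $\Pi$ have independent components. Then*

$$\operatorname{Var}(\delta\mid D)\in\operatorname{conv}\{V_S\}\quad\text{for all }K\text{ and }D$$

*if and only if every component is log-concave, point masses included. For given $K$, no smaller closed convex set contains all these covariance matrices.*

In particular, the posterior covariance of $\omega_1^\top\delta$ and $\omega_2^\top\delta$ lies between the least and the greatest of the numbers $\omega_1^\top V_S\,\omega_2$. If all submodels agree on its sign, no such prior can reverse it.

## 7. Risk comparison

Section 10.5 of HC raises the problem of finding optimal schemes when attention is restricted to model averages. For a natural family of criteria the restriction costs nothing. For a measurable estimator $\hat\psi(D)$ and a non-decreasing loss $\rho\ge0$, define the box risk

$$\bar R_r(\hat\psi)=\int\mathrm E_\delta\,\rho(|X-\hat\psi(D)|)\,\Pi_r(\mathrm d\delta).$$

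At $r=0$ this is the risk under the narrow model. Let $\hat\psi^*$ be the point of $[\psi_-,\psi_+]$ nearest to $\hat\psi$. It is a convex compromise between the two submodels with the most extreme estimates.

**THEOREM 7.1.** *For every $\hat\psi$, every $\rho$ and every $r\in[0,\infty)^q$, we have $\bar R_r(\hat\psi^*)\le\bar R_r(\hat\psi)$. For squared error loss,*

$$\bar R_r(\hat\psi^*)+\int\mathrm E_\delta(\hat\psi-\hat\psi^*)^2\,\Pi_r(\mathrm d\delta)\le\bar R_r(\hat\psi).$$

Convex compromise estimators therefore form an essentially complete class for box risks. One and the same modification works for all boxes and all such losses. A problem such as minimising the largest box risk, subject to a bound on the risk at $\delta=0$, has the same value over convex model averages as over all estimators.

**REMARK 7.1.** Averaging over boxes is needed. For $q=1$, $K=1$, $\omega=1$ and squared error loss, the estimator $2\tanh(2D)$ is the unique Bayes rule for equal masses at $\pm2$. It exceeds $D$ for small positive $D$. No convex compromise estimator can therefore match its risk at both $\delta=2$ and $\delta=-2$. ■

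## 8. From the limit experiment to data

**8.1. Linear regression.** Let $Y\sim N_n(Z\beta+U\gamma,\sigma^2I)$, with $(Z,U)$ of full column rank. Give $\beta$ a flat prior and let $\gamma$ have a box mixture prior given $\sigma$. The prior for $\sigma$ may be any one that makes the posterior proper.

**PROPOSITION 8.1.** *The posterior mean of $(\beta,\gamma)$, when it exists, is a convex combination of the $2^q$ least squares estimates. For each linear focus $\mu$, parts (a) and (b) of Theorem 4.2 hold exactly, with $\mu$, $\min_S\hat\mu_S$ and $\max_S\hat\mu_S$ in place of $X$, $\psi_-$ and $\psi_+$.*

**8.2. Regular parametric models.** Let $L_n$ be the likelihood, and for $\zeta=(s,t)\in\mathbb R^{p+q}$ put

$$Q_n(\zeta)=L_n(\hat\theta_{\rm full}+s/\sqrt n,\ \hat\gamma_{\rm full}+t/\sqrt n)\big/L_n(\hat\theta_{\rm full},\hat\gamma_{\rm full}).$$

We use the following conditions.

- (C1) $\sqrt n(\hat\theta_{\rm full}-\theta_0)$ and $D_n$ are bounded in probability; $\sqrt n(\hat\mu_{\rm narr}-\hat\mu_S)=\hat\psi_S(D_n)+o_p(1)$ for all $S$; and $\log Q_n(\zeta)\to-\frac12\zeta^\top J\zeta$ in probability, uniformly on compact sets.
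- (C2) The log-likelihood is concave on $\mathbb R^{p+q}$. The function $\mu$ is continuously differentiable near $(\theta_0,\gamma_0)$ and grows at most exponentially.
- (C3) Under the prior, $\theta$ has a bounded density $\pi_0$, continuous and positive at $\theta_0$. Independently, $\sqrt n(\gamma-\gamma_0)$ follows a fixed box mixture $\Pi$.

Condition (C1) collects standard consequences of the regularity conditions in HC. The concavity in (C2) holds for logistic and Poisson regression.

**PROPOSITION 8.2.** *Under (C1)–(C3), and with the weights (3.2),*

$$\mathrm E(\mu\mid\text{data})=\sum_Sc(S\mid D_n)\,\hat\mu_S+o_p(n^{-1/2}).$$

*The bounded Lipschitz distance between the posterior law of $\sqrt n(\hat\mu_{\rm narr}-\mu)$ and the law of $X$ given $D=D_n$ tends to zero in probability.*

Theorem 4.1 of HC thus gives the limit distribution of these Bayes estimators directly.

**REMARK 8.1.** This differs from Proposition 9.2 in the version of HC that we have used, unless $J_{01}=0$. The proof there treats $s$ as having mean zero given $t$. In the full model that conditional mean is $-J_{00}^{-1}J_{01}t$, so shrinking $\gamma$ also moves $\theta$. With this shift included, the wider class of their Section 8 is not needed for box mixtures. ■

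## 9. Concluding remarks

**9.1. Priors depending on the design.** The canonical priors $N(0,\kappa A_S^{-1})$ used in Section 9.2 of HC are generally not box mixtures. Their posterior means, $\kappa\hat\delta_S/(1+\kappa)$, are nevertheless convex combinations of $\hat\delta_S$ and $\hat\delta_\emptyset$. This does not conflict with Theorem 5.1, where the prior is held fixed while $K$ varies.

**9.2. What is not settled.** For dependent components, we have not determined whether the averaging property in dimension $q$ alone forces a box mixture; Theorem 5.1(b) uses the adjoined parameters. Also, (4.3) is not claimed to be the shortest interval with its property. The bound in Theorem 4.2(c) is attained in the flat-prior limit when the full model gives the extreme estimate on the side in question, and may otherwise be conservative.

## 10. Proofs of lemmas and theorems

We write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, and $\phi_K$ for the multinormal density with mean zero and covariance $K$.

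For $\lambda\in(0,\infty)^q$ put

$$B=\operatorname{diag}(\lambda),\qquad V=(A+B)^{-1},\qquad w_S=\frac{|A_S|\prod_{j\notin S}\lambda_j}{|A+B|}.$$

The first lemma is the identity of Leamer and Chamberlain (1976).

**LEMMA 10.1.** *We have $\sum_Sw_S=1$ and $V=\sum_Sw_SV_S$.*

PROOF. The expansion $|A+B|=\sum_S|A_S|\prod_{j\notin S}\lambda_j$ holds for every square matrix $A$, and gives the first claim. Differentiating it with respect to the $(i,l)$ entry of $A$ gives $|A+B|\,V_{li}=\sum_S|A_S|(V_S)_{li}\prod_{j\notin S}\lambda_j$. ■

Let $\nu_\lambda$ make the $R_j$ independent, with $R_j$ distributed as the length of an $N_3(0,I/\lambda_j)$ vector. The density of $R_j$ is then $(2/\pi)^{1/2}\lambda_j^{3/2}r^2e^{-\lambda_jr^2/2}$.

**LEMMA 10.2.** *For $\nu=\nu_\lambda$, the prior is $\Pi=N_q(0,B^{-1})$ and the posterior is $N_q(VAD,V)$. Moreover,*

$$M_S=m(D)\,w_S\;N_q(VAD,V)\otimes N_q(0,V)\otimes N_q(0,V).$$

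PROOF. For $j\notin S$ we have $R_j\xi_j\sim N_3(0,I/\lambda_j)$. One coordinate of a uniform point on the unit sphere is uniform on $[-1,1]$, and this identifies $\Pi$.

For $j\in S$, the law of $R_j\xi_j$ weighted by $R_j^2/3$ has, at $\eta\in\mathbb R^3$, the density

$$\int_{\|\eta\|}^\infty\frac{r^2}{3}\,\frac{3}{4\pi r^3}\Big(\frac2\pi\Big)^{1/2}\lambda_j^{3/2}r^2e^{-\lambda_jr^2/2}\,\mathrm dr=\lambda_j^{-1}\Big(\frac{\lambda_j}{2\pi}\Big)^{3/2}e^{-\lambda_j\|\eta\|^2/2}.$$

Hence

$$\mathrm dM_S=|A_S|\Big(\prod_{j\in S}\lambda_j^{-1}\Big)\,k(x-D)k(y)k(z)\,\Pi(\mathrm dx)\Pi(\mathrm dy)\Pi(\mathrm dz).$$

The $x$ factor has mass $m(D)$. The $y$ and $z$ factors each have mass $(|B|/|A+B|)^{1/2}$. Normalising the three factors gives the claim. ■

**LEMMA 10.3.** *Fix $K$ and $D$. Let $g$ be continuous with $g(\delta)k(\delta-D)$ bounded, let $h$ be bounded and continuous, and let $\alpha_S$ be constants. If*

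$$\int g(\delta)\,k(\delta-D)\,\Pi(\mathrm d\delta)=\sum_S\alpha_S\int h\,\mathrm dM_S\tag{10.1}$$

*holds for every $\nu_\lambda$, then it holds for every probability distribution $\nu$.*

PROOF. Let $F(r)$ be the difference between the two sides when $\nu$ is the point mass at $r$. By (3.1) and bounded convergence, $F$ is continuous on $[0,\infty)^q$ and bounded by a constant times $\prod_j(1+r_j^2)$. The hypothesis says that $\int F\,\mathrm d\nu_\lambda=0$ for all $\lambda$.

Substitute $v_j=r_j^2/2$. The function $F(\sqrt{2v_1},\dots,\sqrt{2v_q})\prod_jv_j^{1/2}$ then has Laplace transform zero on $(0,\infty)^q$. By uniqueness of Laplace transforms and continuity, $F\equiv0$. So (10.1) holds for each single box.

Lemmas 10.1–10.2 verify the hypothesis for $g=h=1$ and $\alpha_S=1$. For each single box we therefore have

$$\sum_S\int\mathrm dM_S=m(D)\le1.\tag{10.2}$$

All terms of (10.1) are consequently bounded in $r$, and may be integrated against $\nu$. ■

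PROOF OF THEOREM 3.1. Integrating (10.2) against $\nu$ shows that the weights sum to one. Next apply Lemma 10.3 with $h=1$, $g=\delta_i$ and $\alpha_S=(\hat\delta_S)_i$. Its hypothesis holds because $VAD=\sum_Sw_S\hat\delta_S$, and (3.3) follows. At $D=0$ the posterior mean is zero, and the choice $g=\delta_i\delta_l$, $\alpha_S=(V_S)_{il}$ gives the covariance formula.

The total mass of $M_S$ equals $k(D)\int\exp(x^\top AD)\,\mathrm dM_S^0$, where $M_S^0$ is the measure at $D=0$. This Laplace transform is finite for all $D$, and hence continuous. The same applies to $m$, so the weights are continuous.

Mixing two priors in all proportions produces all mixtures of their posteriors. The set of posterior means is therefore convex. Letting $\lambda_j\to0$ for $j\in S$ and $\lambda_j\to\infty$ for $j\notin S$ gives $w_S\to1$. Every $\hat\delta_S$ thus belongs to the closure of the set. ■

PROOF OF THEOREM 4.1. For $\eta\in\mathbb R^3$ define

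$$f_S(\eta)=m(D)^{-1}\int\phi_{\tau_0^2}(\eta_1-\omega^\top x)\,\phi_{\tau_0^2}(\eta_2-\omega^\top y)\,\phi_{\tau_0^2}(\eta_3-\omega^\top z)\,\mathrm dM_S .$$

With the integral below taken with respect to surface area, put

$$a_S(t)=\frac{2\pi\tau_S^2f_S(t,0,0)}{p(t)},\qquad b_S(t,s)=\frac1s\int_{\|\eta-(t,0,0)\|=s}f_S .\tag{10.3}$$

These quantities are non-negative. By (10.2), at least one $f_S$ is everywhere positive. It suffices to prove (4.2) together with

$$p(t)=2\pi\sum_S\tau_S^2f_S(t,0,0),\qquad p'(t)=2\pi\sum_S(\hat\psi_S-t)f_S(t,0,0).\tag{10.4}$$

Since $m(D)p(t)=\int\phi_{\tau_0^2}(t-\omega^\top\delta)k(\delta-D)\,\Pi(\mathrm d\delta)$, each of these three identities has the form (10.1) after multiplication by $m(D)$, with $g$ and $h$ bounded and continuous. We therefore need only check them for $\nu_\lambda$.

In that case $p(t)=\phi_v(t-\bar\psi)$, where by Lemma 10.1

$$\bar\psi=\sum_Sw_S\hat\psi_S,\qquad v=\tau_0^2+\omega^\top V\omega=\sum_Sw_S\tau_S^2 .$$

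By Lemma 10.2, $f_S$ is $w_S$ times the $N_3((\bar\psi,0,0),vI)$ density. Hence $2\pi f_S(t,0,0)=w_Sp(t)/v$, which gives (10.4).

With $d=\bar\psi-t$, polar coordinates give

$$b_S(t,s)=w_S\,\frac{2\pi s}{(2\pi v)^{3/2}}\,e^{-(s^2+d^2)/(2v)}\int_{-1}^1e^{sdc/v}\,\mathrm dc .$$

It follows that

$$\sum_Sb_S(t,s)(\hat\psi_S-t)=\phi_v(s-d)-\phi_v(s+d)=p(t+s)-p(t-s),$$

which is (4.2). ■

PROOF OF THEOREM 4.2. Suppose first that $\tau_0>0$.

(a) The density $p$ is continuous and vanishes at $\pm\infty$. Let $(X,H)$ be uniform on the region under its graph, and let $(C-W,C+W)$ be the component of the open set $\{p>H\}$ that contains $X$. Given $H$ and this component, $X$ is uniform on the component. So $\varepsilon=(X-C)/W$ is uniform and independent of $(C,W)$.

We also have $p(C+W)=p(C-W)=H$. The right side of (4.2) thus vanishes at $t=C$, $s=W$. This is impossible if $C<\psi_-$ or $C>\psi_+$.

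(c) For $t\ge\psi_+$, (4.1) and $\tau_S\le\tau$ give $p'(t)/p(t)\le-(t-\psi_+)/\tau^2$. Hence $p(t)/\phi_{\tau^2}(t-\psi_+)$ is non-increasing there. Conditionally on $X>\psi_+$, the variable $(X-\psi_+)/\tau$ is therefore stochastically smaller than $|N|$. Part (a) gives $\Pr\{X>\psi_+\mid D\}\le\frac12$, and the upper bound follows. The lower tail is treated in the same way.

For $\tau_0=0$, let $\tau_0\downarrow0$ and note that $\psi_\pm$ do not change. The pairs $(C,W)$ are tight, because $C$ is bounded and the laws of $X$ are tight. A subsequential limit gives (a). The bounds in (c) pass to the limit because they concern open half-lines.

(b) Given $(C,W)$, the variable $|X-t|$ is stochastically non-decreasing in $|t-C|$. Now use $\psi_-\le C\le\psi_+$. ■

The converse requires two further lemmas. For a prior $\Pi^*$ on $\mathbb R^d$, let $f_K(D)=\int\phi_K(D-\delta)\,\Pi^*(\mathrm d\delta)$. Differentiation under the integral gives

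$$\nabla\log f_K(D)=K^{-1}\{\mathrm E(\delta\mid D)-D\}.\tag{10.5}$$

We also use Plackett's (1954) identity $\partial f_K/\partial K_{il}=\partial_i\partial_lf_K$ for $i\ne l$, where $K_{il}$ and $K_{li}$ vary together.

**LEMMA 10.4.** *Suppose $\Pi^*$ has the averaging property in dimension $d$.*

*(a) $\Pi^*$ is invariant under a change of sign of any coordinate.*

*(b) If $d$ is even and the positive definite matrix $K$ is tridiagonal with all $K_{i,i+1}>0$, then $\partial_1\partial_df_K(0)\ge0$.*

PROOF. (a) Take $K=vI$ and $D_j=0$. Every $\hat\delta_S$ then has $j$th coordinate zero. Writing $\delta_{-j}$ for the remaining coordinates, we get

$$\int\delta_j\exp\{-\|\delta\|^2/(2v)+D_{-j}^\top\delta_{-j}/v\}\,\Pi^*(\mathrm d\delta)=0$$

for all $D_{-j}$ and $v>0$. Uniqueness of the Laplace transform in $\delta_{-j}$ gives

$$\int\delta_je^{-\delta_j^2/(2v)}I\{\delta_{-j}\in E\}\,\Pi^*(\mathrm d\delta)=0$$

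for every bounded Borel set $E$ and every $v$. Uniqueness of the Laplace transform in $\delta_j^2$ now shows that $(|\delta_j|,\delta_{-j})$ has the same distribution on $\{\delta_j>0\}$ as on $\{\delta_j<0\}$.

(b) Let $T$ be the complement of $S$. By the normal equations, $g^S=K^{-1}(D-\hat\delta_S)$ vanishes on $S$. Since $\hat\delta_S$ vanishes on $T$, the restriction of $g^S$ to $T$ is $K_{TT}^{-1}D_T$.

Take $D=\kappa e_d$ with $\kappa\ge0$. If $T$ omits 1 or $d$, then $g^S_1=0$. If $T$ omits another index, then 1 and $d$ lie in different diagonal blocks of $K_{TT}$, and again $g_1^S=0$. If $T$ omits nothing, then

$$g_1^S=\kappa(K^{-1})_{1d}=\kappa(-1)^{d+1}\Big(\prod_iK_{i,i+1}\Big)\Big/|K|\le0 .$$

By (10.5) and the averaging property, $\partial_1\log f_K(\kappa e_d)$ is a convex combination of the numbers $-g_1^S$. So $\partial_1f_K(\kappa e_d)\ge0$, with equality at $\kappa=0$. Differentiate in $\kappa$ at zero. ■

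**LEMMA 10.5.** *Let $\Pi$ be invariant under all coordinate sign changes, and let $f_v$ be the density of $\Pi*N_q(0,vI)$. If*

$$(-1)^q\,\partial_1\cdots\partial_qf_v\ge0\quad\text{on }(0,\infty)^q,\ \text{for all }v>0,\tag{10.6}$$

*then $\Pi$ is a box mixture.*

PROOF. The function $f_v$ is even in each coordinate, and it and its derivatives vanish as any coordinate tends to infinity. Hence

$$f_v(x)=\int I\{r_j\ge|x_j|\text{ for all }j\}\,(-1)^q\,\partial_1\cdots\partial_qf_v(r)\,\mathrm dr .$$

This exhibits $f_v$ as a box mixture, with mixing density $\prod_j(2r_j)\,(-1)^q\partial_1\cdots\partial_qf_v(r)$. For any box mixture, $\Pr\{R_j>2M\}\le2\Pr\{|\delta_j|>M\}$. The mixing distributions are therefore tight as $v\to0$, and any subsequential limit represents $\Pi$. ■

PROOF OF THEOREM 5.1. Theorem 3.1 shows that box mixtures have the averaging property, and products of box mixtures are box mixtures. It remains to prove the two converses. In both, Lemma 10.4(a) gives sign invariance, so it suffices to establish (10.6).

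(a) With $K=vI$ and all $D_j>0$, the averaging property gives $\mathrm E(\delta_j\mid D)\le D_j$. By (10.5), each factor of the product density $f_v$ is non-increasing on $(0,\infty)$. This gives (10.6).

(b) Let $\Pi^*$ be the enlarged prior, in dimension $d=2q$. Place the uniform parameters in the odd positions and $\delta_j$ in position $2j$. Fix $v>0$ and $b\in(0,\infty)^q$. Let $K_0$ be block diagonal with blocks

$$\begin{pmatrix}1&b_j\\ b_j&v+b_j^2\end{pmatrix},\qquad j=1,\dots,q .$$

Obtain $K_\epsilon$ from $K_0$ by inserting $\epsilon_j$ in positions $(2j,2j+1)$ and $(2j+1,2j)$, for $j<q$. Put $F(\epsilon)=\partial_1\partial_df_{K_\epsilon}(0)$. This function is smooth near zero. By Lemma 10.4(b), it is non-negative when all $\epsilon_j$ are small and positive.

If $\epsilon_j=0$, then $K_\epsilon$ splits after coordinate $2j$. Sign invariance of $\Pi^*$ makes $f_{K_\epsilon}$ invariant under negation of its first $2j$ arguments, so $F(\epsilon)=0$. Therefore $F(\epsilon)$ is the integral of its mixed derivative over $\prod_j[0,\epsilon_j]$. Letting $\epsilon\downarrow0$ and using Plackett's identity,

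$$0\le\frac{\partial^{\,q-1}F}{\partial\epsilon_1\cdots\partial\epsilon_{q-1}}(0)=\partial_1\partial_2\cdots\partial_d\,f_{K_0}(0).\tag{10.7}$$

For $q=1$ this is just Lemma 10.4(b).

Now $f_{K_0}(D)=\int\prod_jh_j(D_{2j-1},D_{2j}-\delta_j)\,\Pi(\mathrm d\delta)$, where

$$h_j(a,c)=\tfrac12\int_{a-1}^{a+1}\phi(w)\,\phi_v(c-b_jw)\,\mathrm dw .$$

Direct differentiation gives

$$\partial_a\partial_ch_j(0,-\delta_j)=-\tfrac12\phi(1)\{\phi_v'(b_j+\delta_j)+\phi_v'(b_j-\delta_j)\}.$$

By sign invariance of $\Pi$, the right side of (10.7) equals $\phi(1)^q(-1)^q\partial_1\cdots\partial_qf_v(b)$. This proves (10.6). ■

PROOF OF PROPOSITION 5.2. Let $K$ have unit variances and correlation $\kappa\in(0,1)$. If the averaging property held, Lemma 10.4(b) and Plackett's identity would make $f_K(0)$ non-decreasing in $\kappa$. But $4\pi f_K(0)=\Pr\{\|N_2(0,K)\|\le2\}$. This tends to $1-e^{-2}>0.86$ as $\kappa\to0$, and to $2\Phi(\sqrt2)-1<0.85$ as $\kappa\to1$. ■

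PROOF OF THEOREM 6.1. We use the duplication device familiar from correlation inequalities (Ginibre, 1970). Suppose the components have log-concave densities $\pi_j$. Let $\delta,\delta'$ be independent draws from the posterior, and put $\delta^\pm=(\delta\pm\delta')/\sqrt2$. Then $\operatorname{Var}(\delta\mid D)=\mathrm E\,\delta^-(\delta^-)^\top$.

Given $\delta^+$, the density of $\delta^-$ is proportional to

$$k(\delta^-)\prod_j\pi_j\Big(\frac{\delta_j^++\delta_j^-}{\sqrt2}\Big)\,\pi_j\Big(\frac{\delta_j^+-\delta_j^-}{\sqrt2}\Big).$$

The $j$th factor is even, log-concave and integrable in $\delta_j^-$, and so is proportional to a symmetric unimodal density. A degenerate component simply has $\delta_j^-=0$. The conditional law is thus a posterior at $D=0$ under a box mixture. By Theorem 3.1, its second moment matrix lies in $\operatorname{conv}\{V_S\}$. Averaging over $\delta^+$ preserves this.

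Conversely, take $K=vI$. The inclusion gives $\operatorname{Var}(\delta_j\mid D)\le v$. The second derivative of the log-density of $\Pi_j*N(0,v)$ equals $\{\operatorname{Var}(\delta_j\mid D)-v\}/v^2$, so this law is log-concave. Log-concavity is preserved under weak limits (Borell, 1974), and we let $v\to0$.

The last claim holds because each $V_S$ is a limit of normal posterior covariances $V$, as in the proof of Theorem 3.1. ■

PROOF OF THEOREM 7.1. The box risk is the expected posterior loss under the prior $\Pi_r$. By Theorem 4.2(b), replacing $\hat\psi$ by $\hat\psi^*$ does not increase the posterior loss at any $D$.

For squared error loss, $\bar\psi=\mathrm E(X\mid D)$ lies in $[\psi_-,\psi_+]$ by Theorem 3.1. Hence

$$(\hat\psi-\bar\psi)^2\ge(\hat\psi^*-\bar\psi)^2+(\hat\psi-\hat\psi^*)^2 .$$

Add the posterior variance to both sides and take expectations. ■

PROOF OF PROPOSITION 8.1. Condition on $\sigma$. After $\beta$ is integrated out, the likelihood of $\gamma$ is that of $D=\hat\gamma_{\rm full}\sim N_q(\gamma,K)$, with

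$$K=\sigma^2\{U^\top U-U^\top Z(Z^\top Z)^{-1}Z^\top U\}^{-1}.$$

The corresponding $\hat\delta_S$ are the least squares estimates $\hat\gamma_S$, padded with zeros. Given $\gamma$, the posterior of $\beta$ is normal with covariance $\sigma^2(Z^\top Z)^{-1}$ and mean $\hat\beta_{\rm narr}-(Z^\top Z)^{-1}Z^\top U\gamma$. The same affine map sends $\hat\gamma_S$ to $\hat\beta_S$.

For a linear focus, $\hat\mu_{\rm narr}-\mu$ therefore has the form (2.1), with $\hat\psi_S=\hat\mu_{\rm narr}-\hat\mu_S$. Theorems 3.1 and 4.2 apply given $\sigma$. The least squares estimates do not depend on $\sigma$, so the conclusions survive averaging over its posterior. ■

PROOF OF PROPOSITION 8.2. Put $s=\sqrt n(\theta-\hat\theta_{\rm full})$, $\delta=\sqrt n(\gamma-\gamma_0)$ and $\zeta=(s,\delta-D_n)$. The posterior is proportional to

$$Q_n(\zeta)\,\pi_0(\hat\theta_{\rm full}+s/\sqrt n)\,\mathrm ds\,\Pi(\mathrm d\delta).$$

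Choose $M$ so that $\frac12\zeta^\top J\zeta\ge2M$ on $\|\zeta\|=M$. By (C1), with probability tending to one, $\log Q_n\le-M$ on this sphere. Since $\log Q_n$ is concave with maximum $0$ at the origin, we then have $Q_n(\zeta)\le e^{M-\|\zeta\|}$ everywhere. By (C2), also with probability tending to one,

$$\sqrt n\,|\mu-\hat\mu_{\rm full}|\le C_1\|\zeta\|\exp(C_1\|\zeta\|/\sqrt n)$$

for a constant $C_1$. As $\pi_0$ is bounded and $\Pi$ is a probability distribution, large values of $\|\zeta\|$ contribute uniformly little to the unnormalised mass and first moment.

On compact sets we may replace $Q_n$ by $\exp(-\frac12\zeta^\top J\zeta)$, the factor $\pi_0$ by $\pi_0(\theta_0)$, and $\sqrt n(\mu-\hat\mu_{\rm full})$ by its linearisation, each with uniform error $o_p(1)$. The resulting normalising constant is a fixed multiple of $m(D_n)$, which is bounded away from zero in probability.

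Under the approximating law, $\delta$ has the limit experiment posterior given $D=D_n$, and

$$s\mid\delta\sim N_p\big(-J_{00}^{-1}J_{01}(\delta-D_n),\ J_{00}^{-1}\big).$$

The linearisation is therefore distributed as $-\omega^\top(\delta-D_n)-\tau_0N$. By (C1), $\sqrt n(\hat\mu_{\rm narr}-\hat\mu_{\rm full})=\omega^\top D_n+o_p(1)$. So $\sqrt n(\hat\mu_{\rm narr}-\mu)$ is approximated by $X$, both in bounded Lipschitz distance and in its posterior mean. Finally, (3.3) and (C1) give

$$\mathrm E(X\mid D=D_n)=\sqrt n\sum_Sc(S\mid D_n)(\hat\mu_{\rm narr}-\hat\mu_S)+o_p(1),$$

which yields the stated expansion. ■
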